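# The Best Order of the Observations in Rank-Deficient Recursive Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

A least-squares solution does not depend on the order of the observations, but the rounding errors of a recursive solver do. We determine how accurate the rank-Greville algorithm is when the order can be chosen in advance. Every matrix $A\in\mathbb R^{n\times m}$, of any rank, has an order in which the error of the computed minimum-norm solution is at most $\mathrm{poly}(n,m)\,u\kappa^3\|A^+\|\|Y\|$. Here $Y$ holds the measurements, $u$ is the unit roundoff and $\kappa=\|A\|\|A^+\|$. We assume that $\mathrm{poly}(n,m)\,u\kappa^3\le1$ and that the rank threshold is suitably set. The exponent 3 is optimal, already for $4\times8$ matrices. For $r$ independent vectors and under the same smallness assumption, the order also limits the loss of orthogonality of unmodified classical Gram–Schmidt to $\mathrm{poly}(m)\,u\kappa^3$.

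Two obvious ordering rules fail. To first order in $u$, for worst-case matrices and rounding errors, a uniformly random order amplifies errors by $\kappa^{\Theta(\sqrt r)}$ in geometric mean when $r$ and $\kappa$ are large. The usual pivoting can amplify them by $\exp(\Omega(\sqrt{r\log r}))$ with $\kappa\le r^5$.

## 1. Introduction

This paper concerns the effect of the order of the observations on the accuracy of recursive least squares.

Let the rows $\Gamma_1^\top,\dots,\Gamma_n^\top$ of a matrix $A\in\mathbb R^{n\times m}$ of rank $r\ge1$ be observations, with measurements $Y=(y_1,\dots,y_n)^\top$. The minimum-norm least-squares solution and the condition number are
$$X=A^+Y,\qquad \kappa=\|A\|\,\|A^+\|,$$
where all norms are 2-norms.

The rank-Greville algorithm of Staub and Steinmann [1], a refinement of Greville's recursion [2], updates $X$ in $O(mr)$ operations per observation. It rests on a factorization $A=BC$, in which $C$ collects the observations that were independent when they arrived. It stores $C$, the dual basis $T=(CC^\top)^{-1}C$ (written $\tilde C$ in [1]) and $P^{-1}=(B^\top B)^{-1}$.

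> **Algorithm 1** (rank-Greville [1]). Start from empty matrices and $X=0$. For each observation $(\Gamma,y)$:
>
> 1. Set $\gamma\leftarrow T\Gamma$ and $\rho\leftarrow\Gamma-C^\top\gamma$.
> 2. If $\|\rho\|\ge eps$, set $K\leftarrow\rho/\|\rho\|^2$, $\;C\leftarrow\binom{C}{\Gamma^\top}$, $\;T\leftarrow\binom{T-\gamma K^\top}{K^\top}$, $\;P^{-1}\leftarrow\operatorname{diag}(P^{-1},1)$.
> 3. Otherwise, set $\zeta\leftarrow P^{-1}\gamma$, $\;K\leftarrow\frac{T^\top\zeta}{1+\gamma^\top\zeta}$, $\;P^{-1}\leftarrow P^{-1}-\frac{\zeta\zeta^\top}{1+\gamma^\top\zeta}$.
> 4. Set $X\leftarrow X+K(y-\Gamma^\top X)$.

The experiments in [1] put its stability near that of Cholesky-based solvers, whose error on full-rank matrices is of order $u\kappa^2\|A^+\|\|Y\|$ [3]. They also show large variations among well-conditioned random matrices. Since a permutation of the observations changes neither $X$ nor $\kappa$, it is natural to ask how much of the error is due to the order. *How accurate is Algorithm 1 in the best order?*

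We know of no published rounding error bound for Algorithm 1. The closest results concern classical Gram–Schmidt, which builds the basis in the orthogonal variants of [1]. The classical bound on its loss of orthogonality is of order $u\kappa^{r-1}$ [4, 5]. Smoktunowicz, Barlow and Langou [6] obtained $u\kappa^2$ by changing the normalization, and showed by examples that the change matters. Reorthogonalization gives order $u$ for numerically independent vectors [7]. Detherage and Shah [8] proved stability for an iterative orthogonalization with uniformly random pivots. Each of these improvements changes the algorithm.

Here we leave the algorithm unchanged and prove that a suitable order gives
$$\|\hat X-X\|\le \mathrm{poly}(n,m)\;u\kappa^3\,\|A^+\|\|Y\|,$$
provided that $u\kappa^3$ is small and $eps$ lies in a stated range (Theorem 6). No ordering rule achieves a smaller exponent (Theorem 7). In the worst case, the best order thus leaves rank-Greville exactly one power of $\kappa$ behind Cholesky. Neither uniform shuffling nor the pivoting of Businger and Golub [9] admits any bound polynomial in $\kappa$ and the dimensions in the standard model of rounding (Theorems 8–10).

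We order the basis from its last position to its first. Each observation is drawn with probability proportional to the inverse sixth power of its distance from the span of the other remaining ones. This is a randomly pivoted Cholesky factorization of the inverse Gram matrix. Sampling pivots from powers of the diagonal was studied for low-rank approximation in [10, 11], and sampling in reverse appears in [12]. The new ingredient is an inequality showing that the third power controls rounding errors (Theorem 3).

## 2. Derivation

We use the standard model [3]: every operation has relative error at most $u$, without underflow or overflow. The data are exact, and one triangle of the symmetric matrix $P^{-1}$ is stored. Computed quantities carry a hat.

We write $a\lesssim b$ or $a=O^*(b)$ when $\|a\|\le c\,(nm)^c\,b$ for an absolute constant $c$. A number is *small* if it is at most $c^{-1}(nm)^{-c}$ for a sufficiently large absolute $c$. We always take $u$ to be small.

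### 2.1. Propagation of the rounding errors

Let $C$ have independent rows $\Gamma_1^\top,\dots,\Gamma_r^\top$, with $\|C\|\le1$. Let $C_k$ consist of the first $k$ rows, and put
$$G_k=C_kC_k^\top,\qquad T_k=G_k^{-1}C_k,\qquad \eta_k=\|T_k\|.$$
Then $1\le\eta_1\le\dots\le\eta_r$. We drop the subscript when $k=r$.

The exact coordinates and rejection vectors are
$$\gamma_k=T_{k-1}\Gamma_k,\qquad g_k=\binom{-\gamma_k}{1},\qquad \rho_k=C_k^\top g_k .$$
The errors will be governed by the unit lower triangular matrix of *squared* coordinates,
$$L_{kj}=g_{kj}^2\quad(j\le k),\qquad L^{-1}=(\ell_{kj}).$$

Let $h_j^{(k)}$ be the $j$th diagonal entry of $G_k^{-1}$. It is the inverse squared distance from $\Gamma_j$ to the span of the other rows of $C_k$. With $\pi_k=h_k^{(k)}=\|\rho_k\|^{-2}$, block inversion gives
$$G_k^{-1}=\begin{pmatrix}G_{k-1}^{-1}&0\\0&0\end{pmatrix}+\pi_kg_kg_k^\top,\qquad h_j^{(k)}-h_j^{(k-1)}=\pi_kL_{kj}\quad(j<k).\tag{1}$$

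Now let $\hat\rho_1,\hat\rho_2,\dots$ be nonzero computed rejection vectors. Put $q_k=\hat\rho_k/\|\hat\rho_k\|$, and define the local errors $f_k$ by
$$\hat\rho_k=\Gamma_k-\sum_{j<k}q_jq_j^\top\Gamma_k+f_k .\tag{2}$$
Let $Q_k=(q_1,\dots,q_k)$ and $F_k=(f_1,\dots,f_k)$. Let $R_k$ be upper triangular, with $R_{ij}=q_i^\top\Gamma_j$ for $i<j$ and $R_{jj}=\|\hat\rho_j\|$. Finally, put
$$\Delta_k=R_k^\top R_k-G_k,\qquad d_j=\Delta_{jj},\qquad g'_k=R_{kk}R_k^{-1}e_k .$$
Like $g_k$, the vector $g_k'$ has last entry 1. Part (a) below is taken from the analysis in [6].

**Theorem 1.** *If $\|F_k\|\le1$, then:*

(a) *$Q_kR_k=C_k^\top+F_k$, and $\Delta_{ij}=f_i^\top\Gamma_j$ for $i<j$;*

(b) *$\big|\sum_{j\le k}(g'_{kj})^2d_j\big|\le(k+3)\|F_k\|\|g_k'\|^2$;*

(c) *$(G_{k-1}+\Delta_{k-1})(g_k'-g_k)_{<k}=-(\Delta_kg_k)_{<k}$, where the subscript selects the first $k-1$ entries;*

(d) *$T_kQ_kQ_k^\top=(I+T_kF_k)(I+G_k^{-1}\Delta_k)^{-1}(T_k+G_k^{-1}F_k^\top)$.*

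*Proof.* The first identity of (a) restates (2). For $i<j$,
$$(R_k^\top R_k)_{ij}=\sum_{l\le i}R_{li}\,q_l^\top\Gamma_j=(\Gamma_i+f_i)^\top\Gamma_j,$$
which is the second.

The vectors $(C_k^\top+F_k)g_k'=R_{kk}q_k$ and $R_kg'_k=R_{kk}e_k$ have the same norm. Hence
$$g_k'^\top\Delta_kg_k'=g_k'^\top(2C_kF_k+F_k^\top F_k)g_k' .$$
By (a), the off-diagonal part of $\Delta_k$ has norm at most $k\|F_k\|$, which gives (b).

Both $(G_k+\Delta_k)g_k'$ and $G_kg_k$ are multiples of $e_k$, which gives (c). For (d), multiply $Q_kQ_k^\top=(C_k^\top+F_k)(G_k+\Delta_k)^{-1}(C_k+F_k^\top)$ by $T_k$ and use $T_kC_k^\top=I$. ∎

Thus only the diagonal $d$ can grow, and to first order it is $L^{-1}$ applied to local errors. We next bound these local errors for Algorithm 1.

**Theorem 2.** *Suppose that Algorithm 1 accepts $\Gamma_1,\dots,\Gamma_k$ as independent, and put*
$$\omega_k=\max_{j\le k}\Big(\|\hat T_{j-1}\|+\frac{1+\|\hat\gamma_j\|}{\|\hat\rho_j\|}\Big).$$
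*Then $C_k^\top\hat T_k=Q_kQ_k^\top+O^*(u\omega_k)$ and $F_k=O^*(u\omega_k)$.*

*Proof.* We have $1+\|\hat\gamma_j\|\lesssim\omega_j$, and the standard model gives
$$\hat\gamma_j=\hat T_{j-1}\Gamma_j+O^*(u\|\hat T_{j-1}\|),\qquad \hat\rho_j=\Gamma_j-C_{j-1}^\top\hat\gamma_j+O^*\big(u(1+\|\hat\gamma_j\|)\big).\tag{3}$$
The gain $\hat K_j$ equals $\hat\rho_j/\|\hat\rho_j\|^2$ up to a relative error $O^*(u)$. The update of $T$ commits an error $O^*(u\omega_j)$. Therefore
$$C_j^\top\hat T_j-C_{j-1}^\top\hat T_{j-1}=(\Gamma_j-C_{j-1}^\top\hat\gamma_j)\hat K_j^\top+O^*(u\omega_j)=q_jq_j^\top+O^*(u\omega_j).$$
Summing proves the first claim. Substituting it into (3) and comparing with (2) proves the second. ∎

### 2.2. Balanced orders

We need an order in which $L^{-1}$ has moderate entries. The following inequality describes one step of back substitution with $L$.

**Theorem 3.** *Let $H$ be symmetric positive definite with diagonal $h$, and let $w$ be any vector. Draw $k$ with probability proportional to $h_k^3$, and put*
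$$h_j'=h_j-\frac{H_{jk}^2}{h_k},\qquad w_j'=w_j-\frac{H_{jk}^2}{h_k^2}\,w_k .$$
*Then $\mathbb E\sum_jh_j'(w_j')^2\le\sum_jh_jw_j^2$.*

*Proof.* Put $Z=\sum_jh_j^3$, $\mu_j=h_j^3/Z$, $x_j=w_j/h_j$ and $s_{jk}=H_{jk}^2/(h_jh_k)\in[0,1]$. Then
$$h_jw_j^2=Z\mu_jx_j^2,\qquad h_j'(w_j')^2=Z\mu_j(1-s_{jk})(x_j-s_{jk}x_k)^2 .$$
The expected decrease, divided by $Z$, is therefore
$$\sum_{j,k}\mu_j\mu_k\big[x_j^2-(1-s_{jk})(x_j-s_{jk}x_k)^2\big].$$
After symmetrization in $j$ and $k$, this equals
$$\sum_{j,k}\mu_j\mu_ks_{jk}x_jx_k+\frac12\sum_{j,k}\mu_j\mu_ks_{jk}\big[(1-s_{jk}+s_{jk}^2)(x_j^2+x_k^2)+2(1-2s_{jk})x_jx_k\big].$$
The matrix $(s_{jk})$ is the entrywise square of a positive definite matrix, so the first sum is nonnegative by the Schur product theorem. Every bracket in the second sum is nonnegative, because $|1-2s|\le1-s+s^2$ on $[0,1]$. ∎

The *cubic rule* fills the positions $r,r-1,\dots,1$ in turn. At each step, $H$ is the inverse Gram matrix of the observations not yet placed, and one of them is drawn as in Theorem 3. We measure the quality of an order by
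$$\Psi=\sum_{k=1}^r\Bigg(\sum_{j\le k}\bigg(\frac{h_j^{(k)}}{\pi_k}\bigg)^3+\sum_{i<k}\ell_{ki}^2\,\frac{\pi_i}{\pi_k}\Bigg).$$

**Theorem 4.** *Under the cubic rule, $\mathbb E\,\Psi\le r^3$.*

*Proof.* Fix $k$. Conditionally on the positions after $k$, the first inner sum has mean $\sum_i(h_i^3/Z)(Z/h_i^3)=k$.

For the second inner sum, define
$$w_j^{(i)}=-\sum_{i<l\le k}\ell_{kl}L_{lj}\qquad(j\le i<k).$$
Since $L^{-1}L=I$, we have $\ell_{ki}=w_i^{(i)}$ and $w_j^{(i-1)}=w_j^{(i)}-L_{ij}w_i^{(i)}$.

The coordinates of an observation depend on the set of its predecessors and not on their order. So $w^{(i)}$, viewed as a function on the $i$ unplaced observations, is known before position $i$ is filled. By (1), filling that position is exactly the step of Theorem 3. Hence the mean of
$$\Phi_i=\frac1{\pi_k}\sum_{j\le i}h_j^{(i)}\big(w_j^{(i)}\big)^2$$
does not increase as $i$ decreases from $k-1$.

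Initially $w_j^{(k-1)}=-L_{kj}$, and (1) gives $L_{kj}\le h_j^{(k)}/\pi_k$. Thus $\Phi_{k-1}$ is at most the first inner sum, and $\mathbb E\,\Phi_i\le k$ for all $i<k$. As $\ell_{ki}^2\pi_i/\pi_k\le\Phi_i$, the $k$th term of $\Psi$ has mean at most $k+(k-1)k=k^2$. ∎

Call an order *balanced* if $\Psi\le10r^3$.

**Corollary 4.1.** *The cubic rule gives a balanced order with probability at least $9/10$. In a balanced order,*
$$\|g_k\|\lesssim1,\qquad \sum_{j\le k}|\ell_{kj}|\,\eta_j\lesssim\eta_k .\tag{4}$$

*Proof.* The first claim is Markov's inequality. In a balanced order, $h_j^{(k)}\le3r\pi_k$. Hence $L_{kj}\le3r$ and $\pi_k\le\eta_k^2\le\operatorname{tr}G_k^{-1}\le3r^2\pi_k$. Combining this with $\ell_{kj}^2\pi_j\le10r^3\pi_k$ gives (4). ∎

### 2.3. Error bounds in a balanced order

**Theorem 5.** *Let the order be balanced. Suppose that $\|F_j\|\le\phi\eta_j$ for all $j\le k$, where $\phi\eta^3$ is small. Then $\|\Delta_k\|\lesssim\phi\eta_k$.*

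*Proof.* Let $\Lambda\ge1$ be a polynomial in the dimensions, to be fixed below, and assume $\Lambda^2\phi\eta^3\le1/2$. We prove $\|\Delta_j\|\le\Lambda\phi\eta_j$ by induction on $j\le k$. No hidden constant in this proof depends on $\Lambda$ or $j$.

The hypothesis for $j-1$ gives $\|(G_{j-1}+\Delta_{j-1})^{-1}\|\le2\eta^2$. The right-hand side of Theorem 1(c) does not involve $d_j$, so
$$\|g_j'-g_j\|\lesssim\Lambda\phi\eta^3\le1/\Lambda .$$
In particular $\|g_j'\|\lesssim1$. Replacing $g_j'$ by $g_j$ in Theorem 1(b) changes only the coefficients of $d_1,\dots,d_{j-1}$. It follows that
$$|(Ld)_j|\lesssim\phi\eta_j+\Lambda^{-1}\cdot\Lambda\phi\eta_j\lesssim\phi\eta_j .$$
The same estimate holds in the earlier rows, so (4) gives $|d_i|\lesssim\phi\eta_i$ for all $i\le j$. With Theorem 1(a), we get $\|\Delta_j\|\le\Lambda_0\phi\eta_j$ for a polynomial $\Lambda_0\ge1$ independent of $\Lambda$. Take $\Lambda=\Lambda_0$. ∎

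**Corollary 5.1.** *Apply classical Gram–Schmidt, with the usual normalization and no reorthogonalization, to the independent rows of a matrix with condition number $\kappa$. If the order is balanced and $u\kappa^3$ is small, then $\|\hat Q^\top\hat Q-I\|\lesssim u\kappa^3$.*

*Proof.* Scale so that $\|C\|=1$ and $\eta=\kappa$. The computed vectors are $q_j+O^*(u)$, and (2) holds with $f_j=O^*(u)$. No $\hat\rho_j$ vanishes, since $C_j^\top+F_j$ has independent columns. Theorem 5 gives $\Delta=O^*(u\kappa)$, hence $\|R^{-1}\|\le2\kappa$. The claim follows from
$$Q^\top Q-I=R^{-\top}(CF+F^\top C^\top+F^\top F-\Delta)R^{-1}.\qquad∎$$

We now treat the whole of Algorithm 1. The model is invariant under scaling, so the normalization $\|A\|=1$ only means that $eps$ is measured relative to $\|A\|$.

**Theorem 6.** *There is a polynomial $\Lambda(n,m)$ with the following property. Let $A$ have rank $r$ and $\|A\|=1$. Suppose that its first $r$ observations are independent and in a balanced order, and that all the others have coordinates of modulus at most 2 in this basis. If*
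$$\Lambda u\kappa^2\le eps\le\frac1{\Lambda\kappa},$$
*then Algorithm 1 makes every rank decision correctly, and for every $Y$,*
$$\|\hat X-A^+Y\|\le\Lambda\,u\kappa^3\,\|A^+\|\,\|Y\| .$$
*The observations of every matrix can be put in such an order.*

*Proof.* For the last claim, choose $r$ rows of maximal Gram determinant. Exchanging the $j$th of them for an observation with coordinates $\gamma$ multiplies that determinant by $\gamma_j^2$, so $|\gamma_j|\le1$. Then apply Corollary 4.1.

For the bound, take $\|Y\|=1$. We have $A=BC$, where the rows of $B$ are those of $I_r$ followed by $\gamma_k^\top=(T\Gamma_k)^\top$ for $k>r$. Since $C^+=A^+B$, we have $\eta\lesssim\kappa$. The condition on $eps$ then makes $\xi=u\eta^3$ small. In each induction below, the hidden constants depend only on the stated hypothesis and do not grow from step to step.

*The basis.* Let $k\le r$, and assume that $\|\hat T_{j-1}\|\le2\eta_j$ and $\|\hat\gamma_j-\gamma_j\|\le1$ for $j\le k$. By (3) and (4),
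$$\|\hat\rho_j\|\ge\|\rho_j\|-O^*(u)\ge\frac1{2\eta_j}.$$
These observations are therefore accepted, and $\omega_j\lesssim\eta_j$. Theorems 2 and 5 show that $F_k$ and $\Delta_k$ are $O^*(u\eta_k)$. Since $\hat T_k=T_kC_k^\top\hat T_k$, Theorems 2 and 1(d) give
$$\hat T_k=T_kQ_kQ_k^\top+O^*(u\eta^2)=(I+O^*(\xi))\,T_k+O^*(\xi).\tag{5}$$
Hence $\|\hat T_k\|\le2\eta_k$ and $\hat\gamma_{k+1}=\gamma_{k+1}+O^*(\xi)$, which continues the induction.

*The dependent observations.* For $k>r$, equation (5) gives $\hat\gamma_k=\gamma_k+O^*(\xi)$. By Theorem 1(a),
$$QQ^\top C^\top=C^\top+F+QR^{-\top}(F^\top C^\top-\Delta)=C^\top+O^*(u\eta^2).$$
Thus $\hat\rho_k=(I-QQ^\top)C^\top\gamma_k+O^*(u\eta)=O^*(u\eta^2)$. Each of these observations is therefore classified as dependent, and $\hat T$ no longer changes.

Let $M_k$ be the computed value of $P_k^{-1}$, where $P_k=I+\sum_{r<j\le k}\gamma_j\gamma_j^\top$. We have $M_r=I$. Assume that $\|M_{k-1}^{-1}-P_{k-1}\|\le1/2$, so that $M_{k-1}$ is positive definite and both it and its inverse are $O^*(1)$. The Sherman–Morrison formula gives $M_k=(M_{k-1}^{-1}+\hat\gamma_k\hat\gamma_k^\top)^{-1}+O^*(u)$. Hence
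$$M_k^{-1}=M_{k-1}^{-1}+\gamma_k\gamma_k^\top+O^*(\xi).$$
These errors add, so $M_k^{-1}=P_k+O^*(\xi)$ and the assumption persists. Consequently,
$$\hat K_k=\hat T^\top t_k+O^*(u\eta),\qquad t_k:=(M_{k-1}^{-1}+\hat\gamma_k\hat\gamma_k^\top)^{-1}\hat\gamma_k=P_k^{-1}\gamma_k+O^*(\xi).$$

*The solution.* Let $\alpha_k$ be the computed value of $y_k-\Gamma_k^\top\hat X_{k-1}$. Starting from the empty vector, define
$$z_k=\binom{z_{k-1}}{\alpha_k+\hat\gamma_k^\top z_{k-1}}\quad(k\le r),\qquad z_k=z_{k-1}+t_k\alpha_k\quad(k>r).$$
Put $v_k=\hat X_k-\hat T_k^\top z_k$, with $\hat T_k=\hat T$ for $k>r$. Assume that $\|z_j\|\le2$ and $\|v_j\|\le1$ for $j<k$. Then $\|\hat X_{k-1}\|\lesssim\eta$ and
$$\alpha_k=y_k-\hat\gamma_k^\top z_{k-1}-\Gamma_k^\top v_{k-1}+O^*(u\eta)=O^*(1).$$
In both cases, $\hat X_k$ and $\hat T_k^\top z_k$ each differ from their previous value by $\hat K_k\alpha_k+O^*(u\eta)$. Hence $v_k=O^*(u\eta)$. Writing $Y_k=(y_1,\dots,y_k)^\top$, we obtain
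$$\hat X_k=\hat T_k^\top z_k+O^*(u\eta),\qquad\text{and}\quad z_k=Y_k+O^*(u\eta)\ \text{ if }k\le r.\tag{6}$$
For $k>r$ we obtain
$$P_kz_k=P_kz_{k-1}+\gamma_k(y_k-\gamma_k^\top z_{k-1})+O^*(\xi)=P_{k-1}z_{k-1}+\gamma_ky_k+O^*(\xi).$$
These errors also add. Thus $z_k=B_k^+Y_k+O^*(\xi)$, where $B_k$ consists of the first $k$ rows of $B$. Since $\|B_k^+\|\le1$, the induction continues.

Finally, (5) and (6) give $\hat X_n=T^\top B^+Y+O^*(\xi\eta)=A^+Y+O^*(u\kappa^4)$. ∎

## 3. Implementation

The order of Theorem 6 is produced as follows. The first step is the usual exchange argument for volumes [13].

> **Algorithm 2** (ordering the observations).
>
> 1. Choose $r$ independent observations $C$. While another observation has a coordinate of modulus above 2, exchange it with the corresponding row of $C$.
> 2. Set $H\leftarrow(CC^\top)^{-1}$.
> 3. For $k=r,\dots,1$, draw $i$ with probability proportional to $H_{ii}^3$, put observation $i$ in position $k$, and set $H\leftarrow H-H_{:,i}H_{i,:}/H_{ii}$.
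> 4. Append the other observations in any order.

Each exchange multiplies the Gram determinant by more than 4, so step 1 terminates. Steps 2 and 3 take $O(mr^2)$ operations. One can evaluate $\Psi$ in $O(r^3)$ further operations and draw again if the order is not balanced.

Algorithm 2 needs $A$ in advance, and we have analysed it in exact arithmetic only. Its output depends neither on $Y$ nor on $u$. It therefore fits the situation in which the regressors are planned beforehand and the measurements arrive one at a time.

## 4. Worst-Case Tests

We now test the bound and two competing rules on specially constructed matrices. All results in this section are proved, and no experiments are involved.

### 4.1. Optimality of the exponent

The test matrix is a dense version of Läuchli's example [14]. Let
$$V=\begin{pmatrix}1&2&3&4\\-2&1&-4&3\\-3&4&1&-2\\-4&-3&2&1\end{pmatrix},$$
and let $v_1,\dots,v_4\in\mathbb R^8$ be the rows of $(V,\,-V)$. They are orthogonal to each other and to the all-ones vector $\mathbf 1$. Each has squared norm 60, and any two differ in every entry. Let $A_\epsilon$ have rows $\Gamma_i=\mathbf 1+\epsilon v_i$, and let $Y=(1,0,0,0)^\top$. The Gram matrix has entries $8+60\epsilon^2\delta_{ij}$, so $\kappa$ and $\|A_\epsilon^+\|$ are of order $1/\epsilon$.

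The next theorem concerns the rounding errors that actually occur in binary arithmetic.

**Theorem 7.** *There is an absolute $c>0$ such that, for every sufficiently small $\epsilon=2^{-t}$, the following holds for infinitely many $p$. Run Algorithm 1 with $eps\le\epsilon$ in $p$-bit binary arithmetic, with rounding to nearest, $u=2^{-p}$, and no fused multiply-add. Then, in each of the 24 orders,*
$$\|\hat X-X\|\ge c\,u\kappa^3\|A_\epsilon^+\|\|Y\| .$$

*Proof.* Renumber the observations in the chosen order. This leaves the Gram matrix unchanged, and $Y$ remains a coordinate vector. All orders have the same $\Psi$, so all are balanced. Below, $O(\cdot)$ hides absolute constants, and $u$ is sufficiently small in terms of $\epsilon$.

First, we exhibit a rounding error that cannot be avoided. The rows of $T_2$ are $\pm(v_1-v_2)/(120\epsilon)+O(1)$. Every product formed in computing $\hat T_2\Gamma_3$ therefore has modulus at least $2^{t-7}$. After rounding it is a multiple of $2^{t-6-p}$, and rounded sums preserve this property. So both entries of $\hat\gamma_3$ are such multiples.

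The exact sum of the two coordinates is
$$s=\gamma_{31}+\gamma_{32}=\frac{4^{t+1}}{4^{t+1}+15},$$
which is not dyadic. The distance from $2^is$ to $\mathbb Z$ is never zero, and it doubles with $i$ as long as it is below $1/4$. It is therefore at least $1/4$ infinitely often. For infinitely many $p$, and for all orders at once,
$$\tau:=\hat\gamma_{31}+\hat\gamma_{32}-s\quad\text{satisfies}\quad|\tau|\ge\frac{u}{256\,\epsilon}.$$

Second, we follow this error. Put $\bar q_k=\rho_k/\|\rho_k\|$. For $k\ge2$ we have $\sqrt{60}\,\epsilon\le\|\rho_k\|\le\sqrt{120}\,\epsilon$. Directly, $q_1=\bar q_1$ and $\hat\rho_2=\rho_2+O(u)$, so $q_2=\bar q_2+O(u/\epsilon)$. Theorem 2 gives $f_3,f_4=O(u/\epsilon)$. Hence, by (2) and (3),
$$\hat\rho_3-\rho_3=O(u/\epsilon),\qquad \mathbf 1^\top(\hat\rho_3-\rho_3)=-8\tau+O(u).$$
Now $\Gamma_4=\mathbf 1+O(\epsilon)$ and $\bar q_3^\top\Gamma_4=\bar q_3^\top(\Gamma_4-\Gamma_1)=O(\epsilon)$. It follows that
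$$q_3=\bar q_3+O(u/\epsilon^2),\qquad q_3^\top\Gamma_4=\bar q_3^\top\Gamma_4-\frac{8\tau}{\|\rho_3\|}+O(u/\epsilon).$$
Using (2) once more,
$$q_4=\bar q_4+\theta\bar q_3+O(u/\epsilon^2),\qquad\theta=\frac{8\tau}{\|\rho_3\|\|\rho_4\|}.$$

Finally, (5) and (6) give $\hat X=QQ^\top X+O(u/\epsilon^2)$. Therefore
$$\bar q_3^\top(\hat X-X)=\theta\,\bar q_4^\top X+O(u/\epsilon^3).$$
Here $\bar q_4^\top X=g_4^\top Y/\|\rho_4\|$ and $g_4=(-\frac13,-\frac13,-\frac13,1)^\top+O(\epsilon^2)$. The first term thus has modulus at least a constant times $u/\epsilon^4$. ∎

### 4.2. Shuffling and pivoting

Here $A=C$ has independent rows, $\|C\|=1$ and $eps=0$, so that $T^\top=A^+$. For a given order, define
$$\mathcal E=\limsup_{u\to0}\ \sup\frac{\|\hat T-T\|}{u\|T\|},\qquad \mathcal G=\max_{k,j}|\ell_{kj}|,$$
where the supremum runs over all rounding errors allowed by the standard model. The growth factor $\mathcal G$ does not change when $C$ is scaled.

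**Theorem 8.** *In every order, $\kappa^{-3}\mathcal G\le\mathcal E\lesssim\kappa^6\mathcal G$.*

*Proof.* As $u\to0$, we have $\omega_r\lesssim\kappa^2$ and $g_k'\to g_k$, with $\|g_k\|\le2\kappa$. Theorems 2 and 1(a, b) give $F=O^*(u\kappa^2)$ and $\Delta=O^*(u\kappa^4\mathcal G)$. Theorems 2 and 1(d) then give the upper bound.

For the lower bound, let the only error be a factor $1+u$ in the computed value of $\|\rho_j\|^2$. For this index, redefine $R_{jj}=\sqrt{1+u}\,\|\rho_j\|$ and $q_j=\rho_j/R_{jj}$. Then $C^\top\hat T=QQ^\top$, and Theorem 1(a) holds with $F=0$. So $\Delta$ is diagonal and $\hat T=(G+\Delta)^{-1}C$.

The comparison of norms in the proof of Theorem 1 now reads $g_k'^\top\Delta_kg_k'=R_{kk}^2-\|\hat\rho_k\|^2$. Hence
$$d=u\|\rho_j\|^2L^{-1}e_j+O(u^2).$$
Since $G(T-\hat T)C^\top=\Delta+O(u^2)$ and $\|\rho_j\|\ge1/\kappa$, we get $\|\hat T-T\|\ge u\kappa^{-2}|\ell_{kj}|-O(u^2)$ for every $k$. Divide by $u\|T\|=u\kappa$. ∎

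**Theorem 9.** *In a uniformly random order, every matrix with $r$ independent rows satisfies*
$$\mathbb E\log\mathcal G\le4(\sqrt r+1)\log\kappa .$$
*For every sufficiently large even $r$, there are $r\times r$ matrices with arbitrarily large $\kappa$ and $\mathbb E\log\mathcal G\ge\frac15\sqrt r\,\log\kappa$.*

*Proof.* For the upper bound, note that every $h_j^{(i)}$ lies in $[1,\kappa^2]$. Put $b=\lceil\sqrt r\,\rceil$ and $a_j=h_j^{(\min(j+b,r))}/\pi_j\ge1$. Fix $k$ and let $x_j=|\ell_{kj}|/\pi_j$. From $L^{-1}L=I$ and (1),
$$x_j\le\sum_{j<i\le k}\frac{h_j^{(i)}-h_j^{(i-1)}}{\pi_j}\,x_i\qquad(j<k).$$

We show by downward induction that
$$x_j\le U_j:=x_k\,\kappa^{2(k-j)/b}\prod_{j\le i<k}a_i .$$
The terms with $i\le j+b$ contribute at most $(a_j-1)U_{j+1}$. The others, if any, contribute at most $\kappa^2U_{j+b+1}\le U_{j+1}$. The total is at most $a_jU_{j+1}\le U_j$. Consequently $\mathcal G\le\kappa^{2+2r/b}\prod_ja_j$.

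By exchangeability, $\lambda_i=\mathbb E\log h_j^{(i)}$ does not depend on $j\le i$. Hence
$$\sum_j\mathbb E\log a_j=b\lambda_r-\sum_{j\le b}\lambda_j\le2b\log\kappa,$$
and the upper bound follows.

For the lower bound, let $Z$ be a nonsingular $r\times r$ matrix with rows $v_i,w_i$ for $i\le r/2$. Take as observations the pairs $v_i$ and $v_i'=v_i+\epsilon w_i$. For fixed $Z$, the condition number is of order $1/\epsilon$ as $\epsilon\to0$.

Fix an order. If the first $k$ observations contain $\nu_k$ complete pairs, then $\det G_k$ is $\epsilon^{2\nu_k}$ times a polynomial in $(Z,\epsilon)$ that is positive at $\epsilon=0$. So the Laurent coefficients of each $\ell_{kj}$ at $\epsilon=0$ are rational functions of $Z$, defined at every nonsingular $Z$. A coefficient that is nonzero for one such $Z$ is nonzero for almost all.

Let $D$ be the largest number of pairs that, after relabelling, occur as a subsequence $v_1,v_1',\dots,v_D,v_D'$. Take an orthonormal basis $(z_i,w_i)_i$. Put $v_{i+1}=z_{i+1}+v_i+w_i$ for $1\le i<D$, and $v_i=z_i$ for all other indices. The other pairs are orthogonal to these $D$ pairs, so $L$ splits as a direct sum. The rejection vectors along the subsequence are
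$$\epsilon w_i=v_i'-v_i,\qquad z_{i+1}=v_{i+1}+(\epsilon^{-1}-1)v_i-\epsilon^{-1}v_i' .$$
The column $d$ of $L^{-1}$ belonging to $v_1$ therefore satisfies
$$d(v_i')=-d(v_i),\qquad d(v_{i+1})=(2\epsilon^{-1}-1)\,d(v_i).$$
It has a pole of order $D-1$. There are finitely many orders, so a single generic $Z$ gives a pole of at least the corresponding order in all of them. For this $Z$,
$$\liminf_{\epsilon\to0}\frac{\mathbb E\log\mathcal G}{\log\kappa}\ge\mathbb E D-1 .$$

It remains to count disjoint random intervals, for which the order $\sqrt r$ is known [15]. A direct estimate suffices. Take $b=\lfloor\sqrt r\rfloor$ disjoint blocks of $b$ consecutive positions. Let $W$ count the pairs inside a given block that have $v_i$ first. As $r\to\infty$,
$$\mathbb EW=\frac{\binom b2}{2(r-1)}\to\frac14,\qquad \mathbb E\binom W2=\frac{\binom b2\binom{b-2}2}{8(r-1)(r-3)}\to\frac1{32}.$$
Thus $\Pr(W\ge1)\ge7/32-o(1)$, and $\mathbb ED-1>\sqrt r/5$ for large $r$. ∎

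The pivoting rule of [9] always takes next the observation with the largest rejection vector.

**Theorem 10.** *For infinitely many $r$, there is an $r\times r$ matrix with $\kappa\le r^5$ on which this rule gives $\mathcal G\ge\exp(c\sqrt{r\log r})$, however ties are broken. Here $c>0$ is absolute.*

*Proof.* Let $M=2^t\ge8$. Use blocks of size $M$ numbered $0,\dots,Mt$, so that $r=M(Mt+1)$. Let $s_b\in\mathbb R^M$ be $(1,-1,1,\dots,-1)^\top$ when $t$ divides $b$, and $\mathbf 1$ otherwise. Let the only nonzero blocks of $N$ be
$$N_{b,b+1}=\frac2Ms_b\mathbf 1^\top .$$
Let $S$ be diagonal, equal to $\sigma_b=(1-4/M)^b$ on block $b$. The observations are the columns of $S(I-N)$.

While block $b$ is being processed, its remaining columns have rejection norm $\sigma_b$. Every later column has squared rejection norm at most $\sigma_b^2\big(4/M+(1-4/M)^2\big)<\sigma_b^2$. So the rule takes the blocks in their given order. The order inside a block does not affect what follows.

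We have $g_k=(I-N)^{-1}e_k$. For $a<b$, the block $(a,b)$ of $(I-N)^{-1}$ is zero if a multiple of $t$ lies strictly between $a$ and $b$. Otherwise it is $2^{b-a}s_a\mathbf 1^\top/M$. In particular $N^{t+1}=0$. Since $\|N\|=2$ and $\sigma_{Mt}\ge M^{-8}$, we get $\kappa\le3\cdot2M\cdot M^8\le r^5$.

Let $Ld$ be the indicator vector of block 0. Then $d$ is constant on blocks, with $d_0=1$ and
$$d_{b+1}=-\frac4Md_b\quad\text{if }t\mid b,\qquad d_{b+1}=4\Big(1-\frac1M\Big)d_b\quad\text{otherwise}.$$
Every $t$ blocks multiply $|d_b|$ by $M(1-1/M)^{t-1}\ge M/2$. Hence $M\mathcal G\ge(M/2)^M$. The claim follows because $Mt$ is of order $\sqrt{r\log r}$. ∎

## 5. Conclusion

The growth of rounding errors while rank-Greville builds its basis is governed by the inverse of the triangular matrix of squared coordinates. The cubic rule controls this inverse for every matrix. When $u\kappa^3$ is small and the threshold is suitably set, the resulting order gives correct rank decisions and an error of order $u\kappa^3\|A^+\|\|Y\|$, up to a polynomial in the dimensions. No order improves the exponent in the worst case. Uniform shuffling and the usual pivoting admit no polynomial bound in the standard model.

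The same order gives classical Gram–Schmidt a bound whose exponent does not grow with the number of vectors. Theorem 7 relies on rounding in the product with the dual basis, so it does not apply to that algorithm. Whether its exponent can be lowered from 3 towards 2, with a polynomial dimension factor, remains open.

## References

1. R. Staub, S. N. Steinmann. Efficient recursive least squares solver for rank-deficient matrices. *Appl. Math. Comput.* 399 (2021); arXiv:2106.11594.
2. T. N. E. Greville. Some applications of the pseudoinverse of a matrix. *SIAM Review* 2 (1960) 15–22.
3. N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.
4. A. Kiełbasiński. Analiza numeryczna algorytmu ortogonalizacji Grama–Schmidta. *Matematyka Stosowana* 2 (1974) 15–35.
5. E. Carson, K. Lund, M. Rozložník, S. Thomas. Block Gram–Schmidt algorithms and their stability properties. *Linear Algebra Appl.* 638 (2022) 150–195.
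6. A. Smoktunowicz, J. L. Barlow, J. Langou. A note on the error analysis of classical Gram–Schmidt. *Numer. Math.* 105 (2006) 299–313.
7. L. Giraud, J. Langou, M. Rozložník, J. van den Eshof. Rounding error analysis of the classical Gram–Schmidt orthogonalization process. *Numer. Math.* 101 (2005) 87–100.
8. I. Detherage, R. Shah. Matrix factorizations with uniformly random pivoting. arXiv:2505.02023.
9. P. Businger, G. H. Golub. Linear least squares solutions by Householder transformations. *Numer. Math.* 7 (1965) 269–276.
10. Y. Chen, E. N. Epperly, J. A. Tropp, R. J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503.
11. S. Steinerberger. Randomly pivoted partial Cholesky: random how? Preprint, 2024.
12. M. Dereziński, M. K. Warmuth. Reverse iterative volume sampling for linear regression. *J. Mach. Learn. Res.* 19 (2018).
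13. M. Gu, S. C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.* 17 (1996) 848–869.
14. P. Läuchli. Jordan-Elimination und Ausgleichung nach kleinsten Quadraten. *Numer. Math.* 3 (1961) 226–240.
15. J. Justicz, E. R. Scheinerman, P. M. Winkler. Random intervals. *Amer. Math. Monthly* 97 (1990) 881–889.
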